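\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Three and Six: Sharp Interaction Orders\\ for Aggregating Judges with Shared Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The votes of $K$ LLM judges are dependent when the judges react to the same hidden properties of an item. Ising models capture such dependence when it is weak, but for identical judges a continuous latent factor is known to require interactions of every order. We show that this requirement disappears once the judges differ, and we determine the order that is needed. Under a logistic factor model of any dimension and strength, with varied judge thresholds, every Ising model loses $\Omega(K)$ in Kullback--Leibler divergence, while a third-order model loses $o(K)$. For any fixed number of item types with affinely independent vote profiles, third order loses $O(1)$, sixth order loses $O(1/K)$, and fifth order need not converge in total variation. Consequently, six is the least order at which the fitted aggregator always approaches the Bayes risk, and three is the least such order when the type determines the label. Finally, we show that unsupervised maximum likelihood over class-dependent Ising models can recover the difficulty of an item instead of its label, with risk tending to $1/2$, on panels where the risk of majority vote tends to zero.
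\end{abstract}

\section{Introduction}

An evaluation pipeline collects binary votes from $K$ judges and must infer the label $Y\in\{0,1\}$ of each item. The Dawid--Skene model \cite{ds} assumes conditional independence (CI) of the votes given $Y$. Balasubramanian, Podkopaev and Kasiviswanathan \cite{bpk} showed that this assumption can cost a constant excess risk however many judges there are, and proposed moving up a hierarchy whose top level is a class-dependent Ising model.

A basic source of dependence is a latent property of the item, such as its difficulty or topic, that all judges respond to. For fixed $K$ and loadings tending to zero, a latent factor produces an approximate Ising model \cite[Proposition 1]{bpk}. At fixed strength the same expansion has terms of higher order, and \cite{bpk} suggests higher-order log-linear models as the next step. This leaves a question: \emph{how far up the hierarchy must one go?} The question has long been asked in psychometrics and neuroscience as well, and the known answers are discouraging. Holland's conjecture that second order suffices for long tests \cite{holland} has counterexamples \cite{zs}. For identical units driven by a continuous common input, no finite order suffices \cite{amari,macke}.

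In this work, we prove that the hierarchy stops at a small universal order when the judges are heterogeneous. Heterogeneity makes nonlinear functions of the latent variable available as \emph{linear} statistics of the votes. The negative binary entropy is a maximum of expressions that are quadratic in such statistics and linear in one further vote. Together these facts give a cubic model. Table~\ref{tab} summarizes the results for finitely many item types. Neither threshold depends on the number of types.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Order & Divergence from the best model & Fitted aggregator as $K\to\infty$\\
\midrule
1 (CI), 2 (Ising) & $\Theta(K)$, barring a symmetry & can fail where majority vote succeeds\\
3, 4, 5 & $O(1)$, in general not $o(1)$ & optimal if the type determines the label\\
6 or more & $O(1/K)$ & always attains the Bayes risk\\
\bottomrule
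\end{tabular}
\caption{The interaction hierarchy for regular type panels (Section~\ref{sec:latent}).}\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Order Three for Factor Models.} A finite-$K$ inequality (Proposition~\ref{prop}) turns least-squares predictors of degree $k$ into a model of order $2k+1$. It shows that three is the exact order needed to capture all but a vanishing fraction of the dependence in a diverse logistic factor model (Theorem~\ref{thm1}).
\item \textbf{Order Six for Total Variation.} For finitely many item types, six is the least order that always gives convergence in total variation (Theorem~\ref{thm2}).
\item \textbf{Separation Results.} The same two thresholds are sharp for the risk of the fitted aggregator (Theorem~\ref{thm3}).
\item \textbf{Unsupervised Ising Aggregation.} It is asked in \cite{bpk} when a learned Ising aggregator converges to the correct rule. With only two difficulty levels, even the global likelihood maximizer can be no better than a coin (Theorem~\ref{thm4}).
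\end{itemize}
Earlier work is discussed in Appendix~\ref{app:rel}. Appendix~\ref{app:ex} explains the two thresholds on an example, and Appendices~\ref{app:pf} and~\ref{app:pf2} contain the proofs.

\section{Interaction Models and Latent-variable Panels}

We code the votes $J_j\in\{0,1\}$ as spins $X_j=2J_j-1$ and write $M_K=K^{-1}\sum_jX_j$. For $m\in[-1,1]^K$, let $P_m$ be the product law on $\{\pm1\}^K$ with mean $m$.

\subsection{The Interaction Hierarchy}
Let $\M_d$ be the set of laws $Q=e^q$ on $\{\pm1\}^K$ for which $q$ is a polynomial of degree at most $d$. No bound is placed on the coefficients. Thus $\M_1$ is the CI family and $\M_2$ is the Ising family. For $P$ with full support, put
\[
D_d(P):=\min_{Q\in\M_d}\kl(P\|Q).
\]
The minimizer $P^{(d)}$ is the population maximum-likelihood fit. It is unique, it has the same moments as $P$ up to order $d$, and $D_d(P)=H(P^{(d)})-H(P)$, where $H$ is entropy \cite{csiszar}. In particular, $D_1(P)$ measures the total dependence among the votes.

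\subsection{Latent-variable Panels}\label{sec:latent}
Throughout, the votes are independent given a latent variable $Z$, so that $P=\E P_{m(Z)}$.

\medskip\noindent\textbf{Factor Panels.} Here $Z$ has an arbitrary law $\mu$ on $\mathbb R^r$, and
\[
m_j(z)=\tanh(\eta_j+\lambda_j^\top z).
\]
For Gaussian $\mu$ this is, up to scaling, the class-conditional model of \cite[Proposition 1]{bpk}. We assume that the sequence $\theta_j=(\eta_j,\lambda_j)$ is bounded and that its empirical distribution converges weakly to a law $G$. The panel is \emph{diverse} if, for $G$-almost every $(\eta,\lambda)$, the set $\{\eta':(\eta',\lambda)\in\operatorname{supp}G\}$ is infinite. This holds whenever $G$ has a density. It also holds when the loadings are equal and the thresholds are spread over an interval, however short.

\medskip\noindent\textbf{Type Panels.} Here $Z$ takes a fixed number $T\ge2$ of values, with fixed probabilities $p_a>0$. Type $a$ has a profile $m^a$, which may change with $K$, and we write $P_a=P_{m^a}$. The panel is \emph{regular} if, for some $\delta>0$ and all large $K$,
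\begin{equation}\label{reg}
|m^a_j|\le1-\delta,\qquad \Big\|\sum_ac_am^a\Big\|_2^2\ge\delta K\|c\|_2^2\quad\text{whenever }\sum_ac_a=0.
\end{equation}
The second condition is uniform affine independence. It holds almost surely if the vectors $(m_j^a)_{a\le T}$ are drawn independently from a density on $[-1,1]^T$.

\section{Approximation Results}\label{sec:approx}

\subsection{Third Order Suffices for Factor Panels}
For $|s|<1$ define $w(s)=(1-|s|)/2$ and $\rho_s(u)=u/(1+su)$. Let $I(X;Z)$ denote mutual information.

\begin{proposition}[From Least Squares to Likelihood]\label{prop}
Let $P=\E P_{m(Z)}$, where $Z$ is arbitrary and $|m_j(Z)|<1$. For $k\ge1$, let
\[
e_j(s)=\min_g\ \E\Big[(1+sm_j(Z))\big(g(X_1,\dots,X_{j-1})-\rho_s(m_j(Z))\big)^2\Big],
\]
where $g$ ranges over polynomials of degree at most $k$. Then
\[
D_{2k+1}(P)+I(X;Z)\le\sum_{j=1}^K\int_{-1}^1w(s)e_j(s)\,ds.
\]
\end{proposition}

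The model behind this bound is explicit. Its energy is computed from the moments of order at most $2k+1$ by solving linear systems and integrating over $s$.

\begin{theorem}[Exact Order for Logistic Factors]\label{thm1}
Let $P$ be the law of a factor panel with $G(\lambda\ne0)>0$. As $K\to\infty$, the following hold.
\begin{enumerate}
\item \textbf{(Third Order Suffices)} If the panel is diverse, then $D_3(P)=o(K)$.
\item \textbf{(The Vote Fraction Is Reproduced)} If the panel is diverse and $r=1$, then the law of $M_K$ under $P^{(3)}$ converges weakly to the same limit as under $P$, namely the law of $\bar m(Z):=\int\tanh(\eta+\lambda Z)\,dG$.
\item \textbf{(Second Order Fails)} If $\mu$ has a density, then $\liminf D_2(P)/K>0$.
\item \textbf{(Without Diversity)} For every $k\ge1$, $\limsup D_{2k+1}(P)/K\le(\log2)/k^2$. If the judges are identical and $\mu$ has a density, then $\liminf D_d(P)/K>0$ for every $d$.
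\end{enumerate}
\end{theorem}

For a diverse panel with a Gaussian factor, assertions (1) and (3) give $D_3/D_1\to0$, while $D_2/D_1$ stays bounded away from zero. Assertion (2) says that a model fitted only to triple correlations predicts every moment of the vote fraction. With identical judges, by contrast, finite-order models concentrate the vote fraction on finitely many values \cite{amari,macke}.

\subsection{Sixth Order Is Exact for Total Variation}
A loss of $o(K)$, or even $O(1)$, can still distort the posterior of $Y$. For type panels we can resolve the loss at this finer scale. Define the asymmetry
\[
A(m,m'):=\kl(P_m\|P_{m'})-\kl(P_{m'}\|P_m).
\]

\begin{theorem}[Exact Orders for Type Panels]\label{thm2}
Let $P$ be the law of a regular type panel. There are constants $c,C>0$ such that the following hold for all large $K$.
\begin{enumerate}
\item \textbf{(Order Two)} $D_2(P)\ge cK^{-1}\max_{a,b}A(m^a,m^b)^2-\log T$.
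\item \textbf{(Order Three)} $c\le D_3(P)\le C$.
\item \textbf{(Order Six)} $D_6(P)\le C/K$.
\end{enumerate}
Moreover, order six cannot be lowered.
\begin{enumerate}\setcounter{enumi}{3}
\item \textbf{(Orders Four and Five)} If $D_4(P)\to0$, then $A(m^a,m^b)=o(K)$ for all $a,b$. There is a regular two-type panel whose total variation distance from $\M_5$ is bounded away from zero as $K\to\infty$.
\end{enumerate}
\end{theorem}

Assertion (1) identifies the obstruction at second order. Two types can be phases of one Ising model only if their KL divergence is nearly symmetric. The phases $\pm m_\star$ in the Curie--Weiss examples of \cite{bpk} have this symmetry, but easy and hard items do not.

\section{Separation Results}\label{sec:sep}

\subsection{Population Predictors of Order $d$}
Let $(Y,Z)$ have a fixed joint law with $\pi=\Pr(Y=1)\in(0,1)$. Let the votes form a regular type panel and be independent of $Y$ given $Z$. A type may occur in both classes, so the Bayes risk need not vanish. Let $P^{[y]}$ be the law of $X$ given $Y=y$, and let $Q_y$ be its fit in $\M_d$. The \emph{order-$d$ predictor} is
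\[
g_K^{(d)}(X)=\mathbf 1\{\pi Q_1(X)\ge(1-\pi)Q_0(X)\}.
\]
For $d=1$ this is the population CI-predictor of \cite{bpk}, and for $d=2$ it is the class-dependent Ising predictor. Write $R(g)=\Pr(g(X)\ne Y)$, and let $g^\star_K$ be the Bayes predictor.

\begin{theorem}[Sharp Orders for Aggregation]\label{thm3}
In this setting, the following hold.
\begin{enumerate}
\item \textbf{(Six Attains the Bayes Risk)} If $d\ge6$, then $R(g_K^{(d)})-R(g_K^\star)=O(K^{-1/2})$.
\item \textbf{(Five Does Not)} For each $d\le5$ there is a two-type instance with $\limsup\big(R(g_K^{(d)})-R(g_K^\star)\big)>0$.
\item \textbf{(Three Separates Disjoint Classes)} If $Y$ is a function of $Z$ and $d\ge3$, then $R(g_K^{(d)})\to0$.
\item \textbf{(Two Does Not)} There is a three-type instance, with $Y$ a function of $Z$, in which $\liminf R(g_K^{(d)})>0$ for $d=1,2$, while the risk of majority vote tends to zero.
\end{enumerate}
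\end{theorem}

\subsection{Unsupervised Ising Aggregation}
In \cite{bpk} the two Ising models are learned without labels. The symmetry obstruction then has a more serious effect, because the likelihood prefers to group items whose profiles are mirror images.

Let $Y$ be uniform, and let an independent, nondegenerate $Z\in\{0,1\}$ mark the hard items. Given $(Y,Z)$, the votes are independent, with mean $(2Y-1)m^{\rm e}$ on easy items and $(2Y-1)m^{\rm h}$ on hard items. Assume that each judge beats chance and does better on easy items:
\begin{equation}\label{diff}
\delta\le m_j^{\rm h}\le m_j^{\rm e}-\delta\le1-2\delta.
\end{equation}
The judges are otherwise arbitrary. The \emph{width} of an Ising model with fields $h_j$ and couplings $W_{jk}$ is $\max_j(|h_j|+\sum_k|W_{jk}|)$.

\begin{theorem}[The Likelihood Selects Difficulty]\label{thm4}
There are $L_0,\varepsilon_0>0$, depending only on $\delta$ and the law of $Z$, with the following property. Allow each coordinate of each of the four mean vectors to be perturbed by at most $\varepsilon_0$. Fix $L\ge L_0$, and let $(\hat\pi,Q_0,Q_1)$ maximize
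\[
\E\log\big(\hat\pi Q_1(X)+(1-\hat\pi)Q_0(X)\big)
\]
over $\hat\pi\in[0,1]$ and Ising models of width at most $L$. Then $\hat g_K=\mathbf 1\{\hat\pi Q_1\ge(1-\hat\pi)Q_0\}$ satisfies
\[
\min\{\Pr(\hat g_K\ne Z),\ \Pr(\hat g_K\ne1-Z)\}\to0.
\]
Hence its risk tends to $1/2$ under either naming of the components, whereas the risk of majority vote tends to zero.
\end{theorem}

For example, the theorem applies when all judges have accuracy $0.9$ on easy items and $0.7$ on hard ones. The failure occurs at the global optimum of the population likelihood, so more data or a better optimizer will not remove it.

\begin{remark}[High order can absorb the label]
Apply Theorem~\ref{thm2}(3) with $Z=Y$. The votes of a regular Dawid--Skene panel are then within $O(1/K)$ in KL divergence of a single sixth-order model. So $o(K)$ unlabeled items cannot distinguish accurate independent judges from interacting judges who ignore the label. Unsupervised use of such models with few items needs further structure.
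\end{remark}

\section{Limitations and Conclusion}
All results concern population fits and large $K$. We give no finite-sample guarantees or experiments, and Theorem~\ref{thm1}(1) comes without a rate. The total variation and risk results are proved only for finitely many types. Theorem~\ref{thm4} concerns the likelihood, not the pseudo-likelihood used in the experiments of \cite{bpk}. Real judges may also be dependent in ways that a few latent variables do not explain.

Within these limits, the order of interaction needed for latent dependence is now determined. Pairwise models miss a constant amount of likelihood per judge, third order removes this loss, and sixth order recovers the Bayes risk. Diversity among the judges is what allows a bounded order to work for every latent structure considered here.

\appendix
\section{Related Works}\label{app:rel}

Holland \cite{holland} conjectured that the log-probabilities of a smooth item response model approach a particular quadratic form as the test grows. Zhang and Stout \cite{zs} gave counterexamples. In KL divergence per judge, Theorem~\ref{thm1} rules out every quadratic for logistic models and shows that a cubic works under diversity.

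The differences $D_{d-1}-D_d$ are the connected informations of Schneidman et al.\ \cite{ssbb}. The closest earlier results are those of Amari et al.\ \cite{amari} and Macke et al.\ \cite{macke} on homogeneous populations. They show that all orders are needed for a continuous limiting vote fraction, and that the pairwise fit has an entropy gap linear in $K$. The identical-judge statement in Theorem~\ref{thm1}(4) is essentially their observation. A rigorous treatment of heterogeneous populations is left open in \cite{macke}. Di Carlo et al.\ \cite{dicarlo} find that low-rank pairwise fits to neural data are driven toward a first-order transition, and they respond by constraining the whole distribution of a projection. We know of no earlier result giving a universal finite order.

Several of our tools are borrowed. The entropy formula~\eqref{var} is a scalar version of Kosaki's variational expression \cite{kosaki}. Related representations are used to bound entropies and divergences from moments in \cite{bff,bach}. Our use of it is to apply it one vote at a time and show that diversity makes it tight. Differentiating in the threshold to generate polynomials is a device from neural network approximation \cite{leshno}. Energies that are polynomial in a few overlaps are familiar from dense associative memories \cite{kh}.

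\section{Motivating Example}\label{app:ex}

Let $\varphi(u)=\frac{1+u}2\log\frac{1+u}2+\frac{1-u}2\log\frac{1-u}2$ and $\Phi(m)=\sum_j\varphi(m_j)=-H(P_m)$. For $Q=e^q\in\M_d$, the function $\bar q(m):=\E_{P_m}q$ is a multilinear polynomial of degree at most $d$, and
\begin{equation}\label{gap}
\kl(P_m\|Q)=\Phi(m)-\bar q(m)\ge0,\qquad \kl(P\|Q)=\E\,\kl(P_{m(Z)}\|Q)-I(X;Z).
\end{equation}

The thresholds can be guessed from two types $a,b$ and the line $m^{ab}(t)=(1-t)m^a+tm^b$. To lose only $o(K)$, the polynomial $\bar q$ must touch $\Phi$ from below at $t=0$ and $t=1$. These four conditions call for a cubic. To lose $o(1)$, it must also have no curvature at either point, because $\log P_a$ and $\log P_b$ are affine. These six conditions determine a quintic. After subtracting the tangent at $t=0$ and dividing by $K$, the quintic is
\begin{equation}\label{quintic}
\Gamma(t)=(6k_1-4k_0)t^3+(7k_0-8k_1)t^4+3(k_1-k_0)t^5,
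\end{equation}
where $k_0=\kl(P_a\|P_b)/K$ and $k_1=\kl(P_b\|P_a)/K$. Indeed, $\Gamma(1)=k_1$, $\Gamma'(1)=k_0+k_1$ and $\Gamma''(1)=0$.

This quintic need not stay below $\Phi$. Let every judge vote $1$ with probability $0.1$ on type $a$ and $0.2$ on type $b$. Then $k_0=0.03669\ldots$, $k_1=0.04440\ldots$ and $m^{ab}(4)=0$, so that
\begin{equation}\label{viol}
\Gamma(4)=64(22k_1-24k_0)>6>\log\tfrac53=\kl(P_{m^{ab}(4)}\|P_a)/K.
\end{equation}
Lemma~\ref{lem:jet} makes this obstruction rigorous. The main work is the converse: degrees three and six can be kept below $\Phi$ globally, for any number of types.

\section{Proofs from Section~\ref{sec:approx}}\label{app:pf}

Constants $c,C>0$ do not depend on $K$ and may change from line to line.

\subsection{Proof of Proposition~\ref{prop}}
Since $\varphi''(u)=1/(1-u^2)$, Taylor's formula gives
\begin{equation}\label{rep}
\varphi(u)=-\log2+\int_{-1}^1w(s)\frac{u^2}{1+su}\,ds,\qquad |u|\le1.
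\end{equation}
For a bounded function $g=(g_s)$ of $s$, define
\[
\ell(g,u)=-\log2+\int_{-1}^1 w(s)\big[2g_su-g_s^2(1+su)\big]ds.
\]
This is affine in $u$ and quadratic in $g$. Completing the square gives
\begin{equation}\label{var}
\ell(g,u)=\varphi(u)-\int w(s)(1+su)\big(g_s-\rho_s(u)\big)^2ds.
\end{equation}
By the Gibbs variational principle,
\begin{equation}\label{sub}
\log\sum_{x=\pm1}e^{\ell(g,x)}=\max_{|u|\le1}\big[\ell(g,u)-\varphi(u)\big]\le0.
\end{equation}

Let $g_{j,s}$ attain $e_j(s)$. By conditional independence, it maximizes $\E[2gX_j-g^2(1+sX_j)]$. Since $P$ has full support, the quadratic part is negative definite for all $|s|\le1$. Hence the coefficients of $g_{j,s}$ are continuous and bounded in $s$. Set
\begin{equation}\label{auto}
q(x)=\sum_j\ell\big(g_j(x_1,\dots,x_{j-1}),x_j\big),
\end{equation}
a polynomial of degree at most $2k+1$. Summing over $x_K,x_{K-1},\dots,x_1$ in turn and using~\eqref{sub} gives $\sum_xe^{q(x)}\le1$. Therefore $D_{2k+1}(P)\le-H(P)-\E_Pq$.

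Since $\ell$ is affine in its second argument, we may replace $X_j$ there by $m_j(Z)$ inside the expectation. Then~\eqref{var} yields
\begin{equation}\label{Eq}
\E_Pq=\E\,\Phi(m(Z))-\sum_j\int we_j=-H(P)+I(X;Z)-\sum_j\int we_j.
\end{equation}
This proves the proposition.\qed

\subsection{The Obstruction at Second Order}
\begin{lemma}\label{lem:ising}
If $m,m'\in[-1+\delta,1-\delta]^K$, then every $Q\in\M_2$ satisfies
\[
\kl(P_m\|Q)+\kl(P_{m'}\|Q)\ge c_\delta A(m,m')^2/K.
\]
If also $|m_j|\ge|m'_j|+\delta$ for all $j$, then $|A(m,m')|\ge c_\delta K$.
\end{lemma}
\begin{proof}
Put $m(t)=(1-t)m+tm'$ and $\psi(t)=\Phi(m(t))$. On $[0,1+\delta/4]$ we have $|m_j(t)|\le1-\delta/2$, so the first four derivatives of $\psi$ are $O(K)$. KL divergence between product laws is the Bregman divergence of $\Phi$. In divided-difference notation, this gives
\begin{equation}\label{asym}
A(m,m')=\psi'(0)+\psi'(1)-2(\psi(1)-\psi(0))=\psi[0,0,1,1]=\int_0^1t(1-t)\psi'''(t)\,dt.
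\end{equation}
Exchanging $m$ and $m'$ if necessary, we may assume $A<0$. By~\eqref{gap}, $f(t)=\kl(P_{m(t)}\|Q)$ is nonnegative and differs from $\psi$ by a quadratic. For $0<\tau\le\delta/4$, the values $f(\tau)$ and $f(1+\tau)$ enter $f[0,\tau,1,1+\tau]$ with positive coefficients. Hence
\[
-\frac{2(f(0)+f(1))}{\tau}\le f[0,\tau,1,1+\tau]=\psi[0,\tau,1,1+\tau]\le A+C_1K\tau.
\]
Take $\tau=|A|/(2C_1K)$, enlarging $C_1$ so that $\tau\le\delta/4$. This gives $f(0)+f(1)\ge A^2/(8C_1K)$.

For the last claim, $\varphi'''$ is odd and strictly increasing. So the contribution of judge $j$ to the integral in~\eqref{asym} has the sign of $(m'_j-m_j)(m'_j+m_j)$. All contributions are therefore negative, and by compactness they are bounded away from zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
Write $m_\theta=\tanh(\eta+\lambda^\top Z)$. The map $\theta\mapsto m_\theta$ is continuous into $L^2$. Let $\mathcal V_n^k$ be the polynomials of degree at most $k$ in $X_1,\dots,X_n$. Let $\mathcal V_\infty^k$ be the closure of their union in $L^2$ of the joint law of $(Z,X_1,X_2,\dots)$.

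If $\theta\in\operatorname{supp}G$, each neighborhood of $\theta$ contains $\theta_j$ for infinitely many $j$. Averages of the corresponding votes approximate $m_\theta$ in $L^2$ and lie in $[-1,1]$. Hence
\begin{equation}\label{pow}
1,m_\theta,\dots,m_\theta^k\in\mathcal V^k_\infty.
\end{equation}
Let $e^{(n)}(\theta,s)=\inf_{g\in\mathcal V_n^k}\E[(1+sm_\theta)(g-\rho_s(m_\theta))^2]$. As an infimum of continuous functions, this is upper semicontinuous in $\theta$. The choice $g=0$ gives $we^{(n)}\le1/2$. Also $e_j(s)\le e^{(n)}(\theta_j,s)$ for $j>n$. We apply the portmanteau theorem and the reverse Fatou lemma, and then let $n\to\infty$, to obtain
\begin{equation}\label{lim}
\limsup_K\frac1K\sum_j\int we_j\le\iint w(s)\,e^{(\infty)}(\theta,s)\,ds\,dG(\theta).
\end{equation}

\medskip\noindent\emph{Assertion (1).} Take $k=1$ and fix $\theta=(\eta,\lambda)$ as in the definition of diversity. Let $f\perp\mathcal V^1_\infty$. The function $\eta'\mapsto\E[f\tanh(\eta'+\lambda^\top Z)]$ is analytic, because $\tanh$ is bounded and analytic on the strip $|\mathrm{Im}\,z|<\pi/4$. By~\eqref{pow} it vanishes on an infinite bounded set, so it vanishes identically. The $n$th derivative of $\tanh$ is a polynomial in $\tanh$ of degree exactly $n+1$. Thus $f$ is orthogonal to every power of $m_\theta$. It follows that $\rho_s(m_\theta)=\sum_{n\ge0}(-s)^nm_\theta^{n+1}$ lies in $\mathcal V^1_\infty$ for $|s|<1$. The right side of~\eqref{lim} is zero, and Proposition~\ref{prop} applies.

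\medskip\noindent\emph{Assertion (2).} Let $Q=P^{(3)}$ and $u_j=\E_Q[X_j\mid X_1,\dots,X_{j-1}]$. With the affine predictors $g_{j,s}$ from~\eqref{auto}, put
\[
\epsilon_j=\int w(s)\,\E_Q\big[(1+su_j)(g_{j,s}-\rho_s(u_j))^2\big]ds.
\]
By~\eqref{var} and the chain rule, $\E_Qq=-H(Q)-\sum_j\epsilon_j$. Since $q$ is cubic, $\E_Qq=\E_Pq$. Now~\eqref{Eq} and $H(Q)\ge H(P)$ give $\sum_j\epsilon_j\le\sum_j\int we_j=o(K)$.

A positive fraction of the judges have $|\lambda_j|>c$. Among them we can choose $j=j(K)$ with $\epsilon_j+\int we_j\to0$. It suffices to treat subsequences along which $\theta_{j(K)}\to\theta=(\eta,\lambda)$, and then $\lambda\ne0$.

The functions $u\mapsto c_0+\int_{-1/2}^{1/2}c(s)\rho_s(u)\,ds$, with $c(\cdot)$ bounded, are dense in $C[-1,1]$. Indeed, a signed measure that annihilates them has all moments zero. So for $F\in C[-1,1]$ and $\varepsilon>0$ there is an affine statistic $V=c_0+\int_{-1/2}^{1/2} c(s)g_{j,s}\,ds$ with
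\[
\|V-F(u_j)\|_{L^2(Q)}\le\varepsilon+o(1),\qquad\|V-F(m_\theta)\|_{L^2}\le\varepsilon+o(1),
\]
where the second norm is under the true joint law. Since $\E_QV=\E_PV$, the law of $u_j$ under $Q$ converges to that of $m_\theta$.

Finally, choose $F$ with $F(m_\theta)=\bar m(Z)$. This is possible because $\lambda\ne0$ and $\bar m$ is continuous with limits at $\pm\infty$. Under the true law, $M_K\to\bar m(Z)$ in $L^2$. Moment matching gives $\|V-M_K\|_{L^2(Q)}=\|V-M_K\|_{L^2(P)}$. Hence $M_K-F(u_j)\to0$ in $L^2(Q)$, which proves the assertion.

\medskip\noindent\emph{Assertion (4).} Let $\mathsf T_k$ be the Chebyshev polynomial. For $0<|s|<1$, the function
\[
g(u)=\rho_s(u)\big(1-\mathsf T_k(u)/\mathsf T_k(-1/s)\big)
\]
is a polynomial of degree $k$. By~\eqref{pow}, $we^{(\infty)}\le\frac12\mathsf T_k(1/|s|)^{-2}$. Substituting $s=\operatorname{sech}v$ bounds the right side of~\eqref{lim} by $\int_0^\infty v\operatorname{sech}^2(kv)\,dv=(\log2)/k^2$. This proves the upper bound. Letting $k\to\infty$ in Proposition~\ref{prop} also shows that $I(X;Z)=o(K)$ for every factor panel.

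For identical judges, $\bar q(u,\dots,u)$ has degree at most $d$. By~\eqref{gap}, $(D_d+I(X;Z))/K$ is at least the $L^1$ distance from $\varphi$ to these polynomials under the law of $m_\theta$. This distance is positive, because that law has a density and $\varphi$ is analytic on $(-1,1)$ and is not a polynomial.

\medskip\noindent\emph{Assertion (3).} The function $\Psi(z)=\int\log\cosh(\eta+\lambda^\top z)\,dG$ is analytic and Lipschitz. Direct computation gives
\[
A(m(z),m(z'))/K\to\alpha(z,z'):=2\Psi(z')-2\Psi(z)-(\nabla\Psi(z)+\nabla\Psi(z'))^\top(z'-z).
\]
Suppose $\alpha\equiv0$. Differentiating $\alpha(0,tv)=0$ twice shows that $t\mapsto\Psi(tv)$ is quadratic, and hence affine since it is Lipschitz. But it is strictly convex whenever $G(\lambda^\top v\ne0)>0$, a contradiction. So the analytic function $\alpha$ is nonzero Lebesgue-almost everywhere.

Apply Lemma~\ref{lem:ising} to $m(Z)$ and $m(Z')$, for independent copies $Z,Z'$, on the event that both lie in a fixed ball of positive $\mu$-measure. Fatou's lemma gives $\E\,\kl(P_{m(Z)}\|Q)\ge cK$ for large $K$, uniformly over $Q\in\M_2$. Now use~\eqref{gap} and $I(X;Z)=o(K)$.\qed

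\subsection{Proof of Theorem~\ref{thm2}}
Assertion (1) follows from Lemma~\ref{lem:ising}, \eqref{gap} and $I(X;Z)\le\log T$.

Call an affine function $f_0+\sum_jf_jx_j$ a \emph{bounded statistic} if $|f_0|\le C$ and $|f_j|\le C/K$. By Hoeffding's inequality, under any product law it deviates from its mean by more than $t$ with probability at most $2e^{-cKt^2}$. Let $\Pi$ be the orthogonal projection onto the affine span of the profiles, and write
\[
\Pi x=\sum_a\nu_a(x)m^a,\qquad\sum_a\nu_a(x)=1.
\]
By~\eqref{reg}, the Gram matrix of the vectors $m^a-m^1$, $a\ge2$, has eigenvalues at least $\delta K$. So each $\nu_a$ is a bounded statistic. Also $\nu(m^a)$ is the basis vector $\mathbf e_a$.

\subsubsection*{The upper bound at order three}
For $v\in\mathbb R^T$ with $\sum_av_a=1$, define
\[
g_{j,s}(v)=\sum_av_a\rho_s(m_j^a),\qquad q_v(x)=\sum_j\ell(g_j(v),x_j),\qquad q(x)=q_{\nu(x)}(x).
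\]
The function $q_v(x)$ is affine in $x$ and quadratic in $v$, with Hessian of norm $O(K)$. Thus $q$ is cubic.

By~\eqref{var}, $\E_{P_a}q_v$ is maximized at $v=\mathbf e_a$, where it equals $\Phi(m^a)$. So under $P_a$, the gradient of $q_v(X)$ at $\mathbf e_a$ is a sum of $K$ independent, bounded, centered vectors. Since $\E_{P_a}|\nu-\mathbf e_a|^2\le C/K$, Taylor expansion and Cauchy--Schwarz give $\E_{P_a}q\ge\Phi(m^a)-C$. By convexity of KL divergence, it remains to show that $\sum_xe^{q(x)}\le C$.

The average of $q_v(x)$ over the ball of radius $K^{-1/2}$ about $\nu(x)$ is at least $q(x)-C$. Let $\mathcal B$ be a fixed ball in the hyperplane that contains all these small balls. Jensen's inequality and~\eqref{sub} give
\begin{equation}\label{ball}
\sum_xe^{q(x)}\le CK^{(T-1)/2}\int_{\mathcal B}\sum_xe^{q_v(x)}dv=CK^{(T-1)/2}\int_{\mathcal B}e^{-\sum_j\Delta_j(v)}dv,
\end{equation}
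where
\[
\Delta_j(v)=\min_{|u|\le1}\int w(s)(1+su)\big(g_{j,s}(v)-\rho_s(u)\big)^2ds.
\]

Fix $j$ and $v\in\mathcal B$, and let $u$ attain this minimum. As a function of $s$, the difference $g_{j,s}(v)-\rho_s(u)$ is a polynomial of degree at most $T$ divided by $(1+su)\prod_a(1+sm_j^a)$. The numerator has $L^2[-\frac12,\frac12]$ norm $O(\sqrt{\Delta_j})$, so its coefficients are $O(\sqrt{\Delta_j})$. The same then holds for the first $2T$ Taylor coefficients of the difference, which are $\pm(\sum_av_a(m_j^a)^n-u^n)$ for $1\le n\le 2T$. Hence every polynomial $\chi$ of degree at most $2T$ with bounded coefficients satisfies
\begin{equation}\label{mom}
\Big|\sum_av_a\chi(m_j^a)-\chi(u)\Big|\le C\sqrt{\Delta_j(v)}.
\end{equation}

Fix $\gamma>0$ with $T^3\gamma^2+2^TT\gamma<\delta$. Say that judge $j$ \emph{splits} a nonempty proper set $B$ of types if $\min_{a\in B}m_j^a-\max_{a\notin B}m_j^a\ge\gamma$. In that case the polynomials $\prod_{a\in B}(x-m_j^a)$ and $\prod_{a\notin B}(x-m_j^a)$ have resultant bounded away from zero. B\'ezout's identity then supplies $\chi$ of degree less than $T$, with bounded coefficients, such that $\chi(m_j^a)=\mathbf 1_B(a)$. Write $v(B)=\sum_{a\in B}v_a$. Applying~\eqref{mom} to $\chi$ and to $\chi^2$ shows that $v(B)$ is within $C\sqrt{\Delta_j}$ of both $\chi(u)$ and $\chi(u)^2$. Therefore
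\[
\Delta_j(v)\ge c\,v(B)^2(1-v(B))^2.
\]

Call $B$ \emph{frequent} if at least $\gamma K$ judges split it. We claim that the constant vector and the indicators of the frequent sets span $\mathbb R^T$. Otherwise, let $\xi$ be a unit vector orthogonal to all of them. The vector $(m_j^a)_a$ is a constant plus a sum of indicators of its upper level sets, weighted by its consecutive gaps. So $|\sum_a\xi_am_j^a|\le T^{3/2}\gamma$ unless $j$ splits an infrequent set, and at most $2^T\gamma K$ judges do so. This gives $\|\sum_a\xi_am^a\|^2\le(T^3\gamma^2+2^TT\gamma)K$, contradicting~\eqref{reg}.

We can therefore choose frequent sets $B_1,\dots,B_{T-1}$ such that the $v(B_i)$ are coordinates on the hyperplane. There are only finitely many such choices, and
\[
\sum_j\Delta_j(v)\ge cK\sum_iv(B_i)^2(1-v(B_i))^2.
\]
The last integral in~\eqref{ball} is then $O(K^{-(T-1)/2})$, which proves $D_3(P)\le C$.

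\subsubsection*{The upper bound at order six}
We first solve the problem on a line, for one judge.

\begin{lemma}[A Sextic Minorant]\label{lem:line}
For $\alpha,\beta\in[-1+\delta,1-\delta]$, let $u_t=(1-t)\alpha+t\beta$. There is a polynomial $h_{\alpha,\beta}(t)$ of degree at most six, with coefficients continuous in $(\alpha,\beta)$, that has the following properties. At each of $t=0$ and $t=1$, it agrees to second order with the tangent line of $t\mapsto\varphi(u_t)$ at that point. For all real $t$ with $|u_t|\le1$,
\[
\varphi(u_t)-h_{\alpha,\beta}(t)\ge c_\delta(\beta-\alpha)^2t^2(1-t)^2.
\]
\end{lemma}
\begin{proof}
Fix $s\in(-1,1)$. Put $y=1+su_t$, $y_0=1+s\alpha$, $y_1=1+s\beta$ and $p=y_0y_1/(y_0+y_1)^2\in(0,\frac14]$. Define
\begin{align*}
N(y)&=\frac{(y_1-y_0)^2}{y}+2(y_0+y_1)-3y+\frac{4(1+p)}{y_0+y_1}(y-y_0)(y-y_1),\\
h_s(t)&=\frac{u_t^2}{y}-\frac{(\beta-\alpha)^2t^2(1-t)^2}{y_0^2y_1^2}N(y).
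\end{align*}
For $s\ne0$ we have $u_t^2/y=s^{-2}(y-2+1/y)$. The first term of $N$ contributes $s^{-2}(y-y_0)^2(y-y_1)^2/(y_0^2y_1^2y)$ to the subtracted expression. So the terms in $1/y$ cancel, and $h_s$ is a polynomial of degree at most six. For $s=0$ this is immediate. The values of $h_s$ on $[0,1]$, and hence its coefficients, are bounded and continuous in $(s,\alpha,\beta)$.

Since $N(y_0)=y_1^2/y_0$, the subtracted expression is $(\beta-\alpha)^2t^2/y_0^3+O(t^3)$. Its leading term is exactly the quadratic Taylor term of $u_t^2/y$ at $t=0$. The same holds at $t=1$ by symmetry. In view of~\eqref{rep}, the polynomial $h_{\alpha,\beta}=-\log2+\int w(s)h_s\,ds$ has the required contact.

We claim that $N(y)>0$ for all $y>0$. By homogeneity we may assume $y_0+y_1=1$. Expanding gives
\[
yN(y)=(4y+1)(1-y)^2-4p(1+y^2)(1-y)+4p^2y.
\]
For $y\ge1$ this is positive term by term. For $y\le3/5$ it is positive because $4p\le1$ and
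\[
(4y+1)(1-y)-(1+y^2)=y(3-5y)\ge0.
\]
For $3/5\le y\le1$, view it as a quadratic form in $(1-y,2p)$. Its determinant is
\[
y(4y+1)-(1+y^2)^2=y-(1-y^2)^2\ge\tfrac35-(\tfrac{16}{25})^2>0,
\]
so the form is positive definite. This proves the claim.

For $|s|\le1/2$, the numbers $y,y_0,y_1$ lie in $[\frac12,\frac32]$, so $N(y)\ge c$ by compactness. Integrating over $s$ gives the inequality.
\end{proof}

The idea is now to confine the model to the lines through pairs of profiles. The penalty $\sum\nu_a^2\nu_b^2\nu_e^2$ over triples of types does this, and it has degree six for every $T$. The polynomials $R_0$ and $\Omega$ below are evaluated at real vectors directly, without multilinear reduction.

\medskip\noindent\emph{Step 1: the model near the profiles.} Let $L_a(m)=K^{-1}[\Phi(m^a)+\nabla\Phi(m^a)^\top(m-m^a)]$. This is a bounded statistic, and $KL_a=\log P_a$ on $\{\pm1\}^K$. Put
\[
S=(\nu_a,L_a)_{a\le T},\qquad \omega(t)=10t^3-15t^4+6t^5,\qquad h_{ab}=K^{-1}\sum_jh_{m_j^a,m_j^b}.
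\]
Note that $\omega$ has a triple zero at $0$ and $\omega-1$ has a triple zero at $1$. Along the line $m^{ab}(t)$, the polynomials $h_{ab}(t)$ and $\omega(1-t)L_a+\omega(t)L_b$ have degree at most six and agree to second order at $0$ and $1$. So their difference is $c_{ab}t^3(1-t)^3$, with $c_{ab}$ bounded. Define
\[
R_0=\sum_a\omega(\nu_a)L_a+\sum_{a<b}c_{ab}\nu_a^3\nu_b^3.
\]
Then $R_0(m^{ab}(t))=h_{ab}(t)$, and $|R_0-L_a|\le C_0|S-S(m^a)|^3$ on $[-1,1]^K$.

Let $\mathcal N_a=\{x\in\{\pm1\}^K:|S(x)-S(m^a)|\le\zeta\}$. We fix $\zeta>0$ so small that these sets are disjoint, that $L_b\le L_a-\delta/2$ on $\mathcal N_a$ for $b\ne a$, and that
\begin{equation}\label{mgf}
\E_{P_a}\exp\big(2C_0\zeta K|S-S(m^a)|^2\big)\le C.
\end{equation}
The second requirement can be met because $\kl(P_a\|P_b)\ge\|m^a-m^b\|^2/2\ge\delta K$. The third follows from Hoeffding's inequality.

\medskip\noindent\emph{Step 2: a global inequality.} Call $m$ \emph{$\kappa$-far} if $|S(m)-S(m^a)|\ge\kappa$ for all $a$. Let $t_0$ be a constant that bounds every $|\nu_a|$ on $[-1,1]^K$. If $m^{ab}(t)$ is $\zeta/4$-far, then $t$ is bounded away from $0$ and $1$. So there is $c_1>0$ such that, for all such $t$,
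\[
c_\delta K^{-1}\|m^b-m^a\|^2t^2(1-t)^2\ge4c_1.
\]

The supremum of the tangent lines of $\varphi$ is $\varphi$ on $[-1,1]$ and $+\infty$ outside. By Lemma~\ref{lem:line}, for each $(\alpha,\beta,t)$ with $|t|\le t_0$, some tangent line has a value at $u_t$ that exceeds
\[
h_{\alpha,\beta}(t)+c_\delta(\beta-\alpha)^2t^2(1-t)^2-c_1.
\]
By compactness, finitely many tangent lines suffice. For each pair $a<b$ and each $t$ in a fixed fine grid of $[-t_0,t_0]$, choose such a line for every judge $j$, apply it to coordinate $j$, and average over $j$. This gives a family $\mathcal T$ of bounded statistics, of size independent of $K$, each at most $\Phi/K$ on $[-1,1]^K$. All the functions involved are uniformly Lipschitz in $t$. So for a fine enough grid,
\begin{equation}\label{cert}
\max_{\tau\in\mathcal T}\tau(m^{ab}(t))\ge h_{ab}(t)+2c_1\quad\text{if }|t|\le t_0\text{ and }m^{ab}(t)\text{ is }\zeta/4\text{-far}.
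\end{equation}

Define the penalty
\[
\Omega=\sum_{a<b<e}\nu_a^2\nu_b^2\nu_e^2+\sum_{\tau\in\mathcal T\cup\{L_1,\dots,L_T\}}(\tau-\tau\circ\Pi)^4,
\]
and note that $\tau\circ\Pi=\sum_a\tau(m^a)\nu_a$. We claim that, for a large constant $M$,
\begin{equation}\label{glob}
R_0(m)-M\Omega(m)\le\Phi(m)/K-c_1\quad\text{for every }\zeta/2\text{-far }m\in[-1,1]^K.
\end{equation}
Suppose first that $\Omega(m)\le\varepsilon^6$, where $\varepsilon\le1$. Then all coordinates of $\nu(m)$, except possibly two with indices $a<b$, are at most $\varepsilon$ in absolute value. Each $|\tau(m)-\tau(\Pi m)|$ is also at most $\varepsilon$. Put $t=\nu_b(m)$. Every statistic in $S$ or $\mathcal T$ then differs by at most $C\varepsilon$ between $m$ and $m^{ab}(t)$. For a small constant $\varepsilon$, the point $m^{ab}(t)$ is $\zeta/4$-far, and~\eqref{cert} gives
\[
\Phi(m)/K-R_0(m)\ge2c_1-C\varepsilon\ge c_1.
\]
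If instead $\Omega(m)>\varepsilon^6$, then~\eqref{glob} holds for large $M$, because $R_0$ and $\Phi/K$ are bounded.

\medskip\noindent\emph{Step 3: the divergence.} Let
\[
q=K(R_0-M\Omega)+\sum_a\nu_a\log p_a,
\]
which has degree at most six. Put $f=q-\log P$. Then
\[
D_6(P)\le\log\E_Pe^f-\E_Pf\le\E_P[e^f-1-f].
\]

Partition the complement of $\bigcup_a\mathcal N_a$ into $K^{O(1)}$ cells, on each of which every statistic in $S$ and $\mathcal T$ varies by at most $1/K$. If a cell has barycenter $m$, then $m$ is $\zeta/2$-far for large $K$. By subadditivity of entropy, the cell has at most $e^{-\Phi(m)}$ points. So by~\eqref{glob}, the sum of $e^q$ over the cell is at most $Ce^{-c_1K}$. Moreover $|f|\le CK$, and the complement has $P$-probability $O(e^{-cK})$. Its contribution is therefore exponentially small.

On $\mathcal N_a$ we have $P=p_aP_a(1+O(e^{-cK}))$. Let $\Xi$ be the distance of the vector of all statistics in $S$ and $\mathcal T$ from its value at $m^a$. Since $0\le\Omega\le C\Xi^4$, on $\mathcal N_a$ we have
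\[
|f|\le C(\Xi+K\Xi^3+e^{-cK}),\qquad f\le C+C_0\zeta K|S-S(m^a)|^2.
\]
The first bound gives $\E_{P_a}[f^4;\mathcal N_a]\le CK^{-2}$. Now use $e^f-1-f\le f^2\max(1,e^f)$, Cauchy--Schwarz and~\eqref{mgf}. The contribution of $\mathcal N_a$ is $O(1/K)$, which proves assertion (3).

\subsubsection*{The lower bounds at orders three, four and five}
We use hypercontractivity \cite[Chapter 10]{od}: if $|m_j|\le1-\delta$ for all $j$ and $\deg f\le d$, then $\|f\|_4\le C_{d,\delta}\|f\|_2$ under $P_m$. By the Paley--Zygmund inequality, convergence of such polynomials to zero in probability implies convergence in $L^2$.

\begin{lemma}\label{lem:jet}
Let $a\ne b$ be types of a regular panel and let $Q=e^q\in\M_5$. Suppose that, along a subsequence of $K$, the ratio $Q/P_a$ tends to a positive constant in $P_a$-probability, and likewise for $b$. Then, along that subsequence and coefficientwise,
\[
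\bar q(m^{ab}(t))/K-L_a(m^{ab}(t))=\Gamma(t)+o(1),
\]
where $\Gamma$ is given by~\eqref{quintic}. In particular, the hypothesis cannot hold for the panel in~\eqref{viol}.
\end{lemma}
\begin{proof}
After subtracting a constant, $f=q-\log P_a$ tends to zero in $L^2(P_a)$. Expand it in the orthonormal basis $\prod_{j\in B}(x_j-m_j^a)/\sigma_j$, where $B\subseteq\{1,\dots,K\}$ and $\sigma_j^2=1-(m_j^a)^2$. The coefficient of $t^i$ in $\bar f(m^{ab}(t))$ is
\[
\sum_{|B|=i}\hat f(B)\prod_{j\in B}(m_j^b-m_j^a)/\sigma_j.
\]
By Cauchy--Schwarz, its absolute value is at most $(CK)^{i/2}\|f\|_2$, which is $o(K)$ for $i\le2$. So along the line, $\bar q/K$ agrees with $L_a$ to second order at $t=0$, up to $o(1)$. Likewise it agrees with $L_b$ at $t=1$. On the line, $L_b-L_a=-k_0+(k_0+k_1)t$. These six conditions determine a polynomial of degree at most five, and $\Gamma$ satisfies them. For the last statement, compare~\eqref{viol} with~\eqref{gap} at $t=4$.
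\end{proof}

Suppose that the total variation distance between $P$ and $Q\in\M_d$ tends to zero along a subsequence. Since $P/P_a\to p_a$ in $P_a$-probability, the hypothesis of Lemma~\ref{lem:jet} holds for every pair of types. For $d=3$, the coefficients of $t^4$ and $t^5$ force $k_0,k_1\to0$, although both are at least $\delta$. For $d=4$, the coefficient of $t^5$ forces $k_0-k_1\to0$. For $d=5$, the panel in~\eqref{viol} gives a contradiction. Together with Pinsker's inequality, this completes assertions (2) and (4).\qed

\section{Proofs from Section~\ref{sec:sep}}\label{app:pf2}

\subsection{Proof of Theorem~\ref{thm3}}
Each $P^{[y]}$ is either a product law or the law of a regular type panel. The excess risk of a predictor is the sum of $|\pi P^{[1]}(x)-(1-\pi)P^{[0]}(x)|$ over the points $x$ where it disagrees with $g_K^\star$.

\medskip\noindent\emph{Assertion (1).} At a point of disagreement, this summand is at most $\pi|P^{[1]}-Q_1|+(1-\pi)|P^{[0]}-Q_0|$. Apply Pinsker's inequality and Theorem~\ref{thm2}(3).

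\medskip\noindent\emph{Assertion (2).} Let $P^{[1]}$ be the equal mixture of the two types in~\eqref{viol}. By Lemma~\ref{lem:jet}, for one of them, with law $P_*$, the ratio $Q_1/P_*$ does not tend to $1/2$ in $P_*$-probability. So there are $\varepsilon\in(0,\frac14)$ and $\sigma\in\{\pm1\}$ such that
\[
P_*\big(\sigma(Q_1/P_*-\tfrac12)>2\varepsilon\big)\ge\varepsilon\quad\text{for infinitely many }K.
\]
Take $P^{[0]}=P_*$ and $(1-\pi)/\pi=\frac12+\sigma\varepsilon$. These choices do not affect $Q_1$, and $Q_0=P_*$. Since $P^{[1]}/P_*\to1/2$ in $P_*$-probability, the two predictors disagree on the displayed event, apart from a set of vanishing probability. For these $K$, the excess risk is at least $\pi\varepsilon^2/2-o(1)$.

\medskip\noindent\emph{Assertion (3).} Let $F$ be the sum of $\nu_a$ over the types with label $1$. Then $\E(F-y)^2\le C/K$ under $P^{[y]}$, and also under $Q_y$ by moment matching. The event $B=\{F<\frac12,\ g_K^{(d)}=1\}$ satisfies
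\[
Q_0(B)\le\frac{\pi}{1-\pi}Q_1(B)\le C/K.
\]
Data processing and Theorem~\ref{thm2}(2) give
\[
P^{[0]}(B)\log\frac1{Q_0(B)}\le\kl(P^{[0]}\|Q_0)+\log2\le C.
\]
Since also $P^{[0]}(F\ge\frac12)\le C/K$, the error on class $0$ is $O(1/\log K)$. Class $1$ is symmetric.

\medskip\noindent\emph{Assertion (4).} Let $0<\varepsilon\le0.1$. Class $1$ has types $m_j^a=\varepsilon$ and $m_j^b=0.8$, with weights $p$ and $1-p$. Class $0$ has the single type $m_j^e=-\varepsilon+(-1)^j\varepsilon$, and $\pi=1/2$. This panel is regular, and the risk of majority vote tends to zero.

Let $d\le2$. By Lemma~\ref{lem:ising}, $\kl(P_a\|Q_1)+\kl(P_b\|Q_1)\ge c_2K$, where $c_2>0$ is absolute. Comparing $Q_1$ with the competitor $P_b\in\M_1$ in~\eqref{gap} gives $(1-p)\kl(P_b\|Q_1)\le p\,\kl(P_a\|P_b)$. So for a small fixed $p$ we have $\kl(P_a\|Q_1)\ge c_2K/2$. Also $Q_0=P_e$ and $\kl(P_a\|P_e)\le C\varepsilon^2K$. For a small fixed $\varepsilon$, the quadratic $\log(Q_0/Q_1)$ therefore has mean at least $c_2K/4$ under $P_a$.

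For a centered quadratic $f$, hypercontractivity and H\"older's inequality give $\E f_+=\frac12\|f\|_1\ge c\|f\|_2$. By Cauchy--Schwarz, $P_a(f\ge0)\ge c^2$. Thus a constant fraction of the type-$a$ items are misclassified.\qed

\subsection{Proof of Theorem~\ref{thm4}}
We first show that one Ising model can fit both labels at a single difficulty. For $m\in\{m^{\rm e},m^{\rm h}\}$, put $\vartheta_j=\operatorname{arctanh}m_j$, $\nu(x)=m^\top x/\|m\|^2$ and
\[
q_v(x)=v\,\vartheta^\top x-\tfrac12(v^2-1)\,\vartheta^\top m-\sum_j\log(2\cosh\vartheta_j).
\]
Concavity of $y\mapsto\log\cosh\sqrt y$, as used in \cite{jj}, gives $\sum_xe^{q_v(x)}\le1$ for all $v\in\mathbb R$. The quadratic $q(x)=q_{\nu(x)}(x)$ has width at most some $L_0(\delta)$, and $\E_{P_{\pm m}}q=\Phi(m)+O(1)$. The averaging argument in~\eqref{ball} gives $\sum_xe^{q(x)}\le C\sqrt K$. So the normalized model $Q$ has $\kl(P_{\pm m}\|Q)=O(\log K)$.

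Assume $\varepsilon_0\le\delta/4$. By~\eqref{gap}, the perturbation changes these divergences by at most $C_\delta\varepsilon_0K$. The equal mixture of the two models just constructed is feasible. Hence the fitted mixture $\hat Q$ satisfies
\begin{equation}\label{opt}
\kl(P\|\hat Q)\le C_\delta\varepsilon_0K+O(\log K).
\end{equation}

Write $\hat\pi_1=\hat\pi$ and $\hat\pi_0=1-\hat\pi$. For each of the four mean vectors $m$, define the cost
\[
\Lambda_y(m)=-\log\hat\pi_y+\kl(P_m\|Q_y)\in[0,\infty].
\]
By bounded differences, $\log Q_y$ has standard deviation $O(L\sqrt K)$ under $P_m$. It follows that $\kl(P_m\|\hat Q)=\min_y\Lambda_y(m)+O(L\sqrt K)$. If $m$ is easy and $m'$ is hard, then~\eqref{diff} and Lemma~\ref{lem:ising} give
\[
\Lambda_y(m)+\Lambda_y(m')\ge3c_3K\qquad(y=0,1),
\]
where $c_3>0$ depends only on $\delta$. By~\eqref{gap} and~\eqref{opt}, a small enough $\varepsilon_0$ ensures that $\min_y\Lambda_y(m)\le c_3K$ for all four vectors and all large $K$.

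Take a component with cost at most $c_3K$ at one easy vector. Its cost is at least $2c_3K$ at both hard vectors. So the other component has cost at most $c_3K$ at both hard vectors, and hence at least $2c_3K$ at both easy ones. The first component must then have cost at most $c_3K$ at both easy vectors.

Under $P_m$, the fitted log-odds have mean $\Lambda_0(m)-\Lambda_1(m)$ and standard deviation $O(L\sqrt K)$. This mean is at least $c_3K$ in absolute value, with one sign on easy items and the other on hard items. Chebyshev's inequality proves the displayed claim. Since $Z$ is independent of the uniform label $Y$, the risk tends to $1/2$. Finally, $(2Y-1)\E[M_K\mid Y,Z]\ge3\delta/4$, so the risk of majority vote tends to zero.\qed

\end{document}
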